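# When kernel smoothing preserves the monotone density ratio model, with application to the combination of diagnostic tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biomarkers are often combined by assuming that the ratio of the diseased to the healthy density is a monotone function of a linear index. The maximum smoothed likelihood method imposes this model on two kernel density estimates. We ask when the smoothed populations still satisfy it. Among elliptical kernels, the model survives at every bandwidth if and only if both groups use the same normal kernel and the $d$ biomarkers consist of one arbitrary factor, normal errors, and an independent orthogonal block. For all other smooth populations, normal smoothing with a small bandwidth $h$ leaves a Kullback–Leibler misfit of order at least $h^{4d}$, and this exponent is sharp. When the model survives, the bandwidth need not vanish. With a covariance-shaped kernel and mild tail conditions, the index estimator is root-$n$ consistent and asymptotically normal at any fixed bandwidth. For binormal biomarkers it is strictly more efficient than correctly specified logistic regression at every bandwidth, and its variance tends to that of Fisher's discriminant as the bandwidth grows.

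## 1 Introduction

A panel of biomarkers is usually reduced to one score before it is used for diagnosis. The score with the best receiver operating characteristic (ROC) curve is the ratio of the density $f$ of diseased subjects to the density $g$ of healthy subjects (McIntosh and Pepe, 2002). This ratio is equivalent to a linear score for normal populations with a common covariance (Su and Liu, 1993), and under exponential tilting (Qin and Zhang, 2010). Chen et al. (2016) introduced the more general model
$$
f(x)/g(x)=\phi(\beta_0^\top x),\qquad x\in\mathbb R^d, \tag{1}
$$
with $\phi$ unknown and nondecreasing.

Zheng, Li and Yu (2026) fitted (1) by maximum smoothed likelihood, extending the univariate method of Yu, Li and Qin (2017). Their theory treats smoothing as an error that must vanish, and gives the rate $n^{-1/3}\vee h$ at bandwidth $h$. Yet in their simulations the estimator is more precise than exponential tilting even when exponential tilting is the true model. This suggests a question that comes before any rate: *do the smoothed populations satisfy (1), and what does the estimator gain when they do?* For $d=1$, every log-concave kernel preserves the model (Karlin, 1968). For $d\ge2$, the level sets of the density ratio must stay flat and parallel, although they may rotate with $h$.

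Some sufficient conditions are known, because smoothing acts like measurement error. Building on Carroll and Li (1992), Li and Yin (2007) showed that a dimension reduction subspace survives normal error, up to a linear correction, if the predictors are normal. Nghiem et al. (2023) treated predictors that are normal given the response. Neither paper gives a converse. Rigidity theorems for level sets under heat flow, such as that of Magnanini and Sakaguchi (2002), concern surfaces that do not move.

There is also work on smoothing that does not vanish. Wager, Fithian and Liang (2016) showed that noising the features moves logistic regression towards a generative classifier. Czarnecki and Tabor (2014) showed that a kernel divergence criterion reduces to a difference of means at large bandwidths. Xu et al. (2026) obtained fixed-bandwidth limit laws for a different single-index estimator under a normal design. In their setting, smoothing can only raise the variance above the efficiency bound of the fitted model.

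In this paper we give necessary and sufficient conditions. We show that elliptical kernels other than the normal cannot preserve the model at all bandwidths. For the normal kernel we find all populations that preserve it, and the sharp order to which any other population can come close. We then derive the limit law of the smoothed likelihood estimator at a fixed bandwidth. For binormal data we compare it with both ends of Efron's (1975) comparison of logistic regression and Fisher's discriminant.

Section 2 defines the smoothed model. Sections 3 and 4 treat the kernel and the populations, respectively. Section 5 gives the limit law, Section 6 applies it to binormal biomarkers, and Section 7 discusses what remains open. The conditions are listed in the Appendix, and all proofs are in the supplementary material that follows it.

## 2 Maximum Smoothed Likelihood and the Smoothed Model

Let $d\ge2$. We observe independent samples of $n$ copies of $X\sim f$ and $m$ copies of $Y\sim g$. Put $N=n+m$, and suppose that $\lambda=n/N\in(0,1)$ is fixed. When they exist, write
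$$
\delta=\mathbb EX-\mathbb EY,\qquad C=\lambda\operatorname{cov}(X)+(1-\lambda)\operatorname{cov}(Y).
$$

Let $K_1,K_2$ be symmetric densities on $\mathbb R^d$. We absorb the shapes of the two bandwidth matrices into these kernels, leaving one scalar bandwidth $h$. Let $\tilde f_n,\tilde g_m$ be the kernel density estimates, and let $\Theta$ be the set of nondecreasing functions $\mathbb R\to[0,1]$. The estimator $\hat\beta$ maximizes over unit vectors the profile smoothed likelihood
$$
l^*(\beta)=\sup_{\theta\in\Theta}\int\Big[\lambda\tilde f_n(x)\log\theta(\beta^\top x)+(1-\lambda)\tilde g_m(x)\log\{1-\theta(\beta^\top x)\}\Big]dx. \tag{2}
$$

The means of $\tilde f_n$ and $\tilde g_m$ are the densities $f_h$ of $X+hZ_1$ and $g_h$ of $Y+hZ_2$, where $Z_j\sim K_j$ is independent noise. We say that the model is **preserved at $h$** if $f_h/g_h$ is a nondecreasing function of some linear form. The form may depend on $h$. In that case a linear score still has the optimal ROC curve for the noisy biomarkers.

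To measure departures, put $\psi_h=\lambda f_h+(1-\lambda)g_h$ and $\theta_h=\lambda f_h/\psi_h$, and define
$$
\operatorname{Dev}(h)=\inf_{\theta\in\Theta,\ \|\beta\|=1}\int \operatorname{kl}\{\theta_h(x),\theta(\beta^\top x)\}\,\psi_h(x)\,dx,
$$
where $\operatorname{kl}$ is the Kullback–Leibler divergence between Bernoulli laws. This is the population smoothed log-likelihood lost by imposing the model. It is zero if the model is preserved at $h$.

## 3 Choice of the Kernel

**Theorem 1.** *Assume Condition 1 in the Appendix.*

*(a) Suppose that $X,Y$ have finite means, that $K_1,K_2$ have integrable weak gradients, and that the model is preserved along a sequence $h\to\infty$. Then $K_1=K_2$, and for $Z\sim K_1$ there is a vector $b$ with $b^\top\delta=1$ such that $b^\top Z$ and $Z-\delta\,b^\top Z$ are independent. In particular:*

- *if $K_1$ is elliptical, it is normal;*
- *if $K_1$ is a product of non-normal densities, $\delta$ has only one nonzero component.*

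*(b) Assume also Condition 2. If $K_1=K_2$ is elliptical, with moments of all orders and nonzero fourth cumulants, then*
$$
\liminf_{h\to0}h^{-8}\operatorname{Dev}(h)>0 .
$$

**Remark 1.** Zheng, Li and Yu assume a compactly supported kernel. The usual spherical choices are proportional to $(1-\|x\|^2)_+^p$, $p\ge0$. Their marginal kurtosis is $3(2p+d+2)/(2p+d+4)<3$, so part (b) applies. With these kernels, the smoothed model is false at all small bandwidths for *every* pair satisfying Conditions 1 and 2, including normal pairs.

## 4 Populations Preserved by the Normal Kernel

From now on $K_1=K_2$ is the $N(0,S)$ density. For a subspace $M$, let $M^\perp$ be its orthogonal complement for the inner product $x^\top S^{-1}y$.

**Definition.** The populations have **factor structure** relative to $S$ if there are a subspace $M$ and a vector $\mu\in M$, with $\beta_0^\top\mu=1$, such that
$$
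Y=\mu\,\beta_0^\top Y+\varepsilon+\zeta. \tag{3}
$$
Here the three terms are independent, $\varepsilon\in M$ is normal with a singular covariance $\Sigma$, $\zeta\in M^\perp$, and $\beta_0^\top\varepsilon=\beta_0^\top\zeta=0$.

The laws of $\beta_0^\top Y$ and $\zeta$ are unrestricted. By (1), $X$ has the same representation, and only the law of the index changes. The case $M=\mathbb R^d$ is the model of non-Gaussian component analysis with one component (Blanchard et al., 2006).

**Theorem 2.** *Under Condition 1, the following are equivalent.*

*(a) The model is preserved at every $h>0$.*

*(b) For some $h_0>0$, $\liminf_{h\to h_0}|h-h_0|^{-2d}\operatorname{Dev}(h)=0$.*

*(c) The populations have factor structure relative to $S$.*

*If Condition 2 also holds, these are equivalent to*

*(d) $\liminf_{h\to0}h^{-4d}\operatorname{Dev}(h)=0$.*

*When (c) holds, $f_h/g_h$ is a function, with positive derivative, of $\beta_h^\top x$, where*
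$$
\beta_h=(\Sigma+h^2S)^{-1}\mu. \tag{4}
$$

Thus the smoothed model is either exactly true at all bandwidths, or false at an order bounded in terms of the dimension alone. Theorems 1 and 2 together give the answer for elliptical kernels.

**Corollary 1.** *Assume Condition 1 and finite means, and let $K_1,K_2$ be elliptical with integrable weak gradients. The model is preserved at every bandwidth if and only if both kernels equal some $N(0,S)$ density and the populations have factor structure relative to $S$.*

The exponent in (d) cannot be lowered, and finitely many bandwidths do not force (c).

**Proposition 1.** *Let $S=I$ and $d\ge2$. Among pairs that satisfy Conditions 1 and 2 and do not have factor structure:*

*(a) there is one with $\operatorname{Dev}(h)=O(h^{4d})$ as $h\to0$;*

*(b) for any finite set of bandwidths with rational squares, there is one for which the model is preserved on that set.*

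**Remark 2.** Suppose that second moments exist. Under (3), $\delta$ and $(C+h^2S)\beta_h$ are both positive multiples of $\mu$. Hence $\beta_h\propto(C+h^2S)^{-1}\delta$, a regularized discriminant in the sense of Friedman (1989).

For $S=C$ the index therefore does not rotate at all. In that case factor structure is equivalent to the statement that
$$
\beta_0^\top Y\ \text{ is independent of }\ Y-\mu\,\beta_0^\top Y\ \text{ for some $\mu$ with }\beta_0^\top\mu=1. \tag{5}
$$
Clearly (3) implies (5). Conversely, (5) gives $C\beta_0\propto\mu$, so (3) holds with $M=\operatorname{span}(\mu)$ and $\varepsilon=0$.

## 5 Asymptotic Properties at a Fixed Bandwidth

Following Remark 2, we smooth both samples with the $N(0,h^2\hat C)$ kernel, where $\hat C$ is the pooled within-group sample covariance. We hold $h$ fixed.

Let $D$ be the disease indicator in the pooled population, so that $P(D=1)=\lambda$. The estimator is affine equivariant. Under (5) we may therefore choose coordinates $(U,W)\in\mathbb R\times\mathbb R^{d-1}$ in which:

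- $\beta_0=e_1$ and $C=I$;
- $W$ has mean zero and is independent of $(D,U)$.

Write $\hat\beta\propto(1,\hat\gamma)$. Let $T=U+hZ$, where $Z\sim N(0,1)$ is independent of $(D,U)$, and let $\pi_j(y)=P(D=j\mid T=y)$. Define
$$
\xi=(\log\pi_D)'(T),\qquad \mathcal I=\mathbb E\xi^2,\qquad \bar\xi=\mathbb E(\xi\mid D,U),\qquad U_c=U-\mathbb E(U\mid D).
$$

**Theorem 3.** *Assume Conditions 1 and 3. For every fixed $h>0$,*
$$
\sqrt N\,\hat\gamma\ \xrightarrow{d}\ N\{0,V(h)I_{d-1}\},\qquad V(h)=\frac{\mathbb E(\bar\xi-h^2\mathcal I\,U_c)^2}{(1+h^2)^2\,\mathcal I^2}.
$$

No smoothness of $\phi$ is needed, and $W$ need not be normal. The term in $U_c$ is the cost of estimating $C$. An analogous term appears in Xu et al. (2026).

## 6 Application to Binormal Biomarkers

Let $X$ and $Y$ be normal with common covariance $C$, and put $s_0=\delta^\top C^{-1}\delta>0$. Conditions 1 and 3 hold. Define
$$
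\operatorname{mmse}(s)=\mathbb E\operatorname{var}(D\mid\sqrt s\,D+Z).
$$
Logistic regression (that is, exponential tilting) and Fisher's discriminant satisfy the limit law of Theorem 3 with respective variances
$$
V_{\rm L}=\frac1{s_0\operatorname{mmse}(s_0)},\qquad V_{\rm F}=1+\frac1{\lambda(1-\lambda)s_0}
$$
(Efron, 1975). The second is the parametric efficiency bound.

**Theorem 4.** *For every $d\ge2$, $s_0>0$, $\lambda\in(0,1)$ and $h>0$,*
$$
V_{\rm F}\le V(h)\le\bar V(h)<V_{\rm L},\qquad\text{where}\quad \bar V(h)=1+\frac1{s_0}\Big\{\frac1{\operatorname{mmse}(s)}-s\Big\},\quad s=\frac{s_0}{1+h^2}.
$$
*As $h$ increases from $0$ to $\infty$, $\bar V(h)$ decreases strictly from $V_{\rm L}$ to $V_{\rm F}$.*

The ROC curve of a fitted score is binormal with squared separation $s_0/(1+\|\hat\gamma\|^2)$. So $N$ times the loss in area under the curve converges in law to a multiple of $V\chi^2_{d-1}$. The multiple is the same for all three methods, and the ordering in Theorem 4 carries over.

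**Remark 3.** Here $V_{\rm L}$ is also the semiparametric efficiency bound for the single-index model (Cosslett, 1987; Klein and Spady, 1993). There is no conflict, since that bound concerns estimators that are regular over the whole model. At a fixed bandwidth, the smoothed likelihood exploits the independence (5), which (1) does not imply.

**Remark 4.** After taking logarithms, Example 1 of Zheng, Li and Yu has factor structure. Without label errors it is binormal, with $s_0=17$ and $\lambda=1/2$. Then $V_{\rm F}=21/17$, and numerical integration gives $V_{\rm L}\approx3.97$.

At $n=m=600$, this value of $V_{\rm L}$ predicts a standard deviation of $0.056$ for the first normalized coefficient. Their Table 1 reports $0.056$ for exponential tilting and $0.047$ for smoothed likelihood. Their bandwidth rule differs from ours, so Theorem 4 supplies a mechanism for this gain but not its exact size.

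## 7 Discussion

Preservation of the monotone density ratio model under smoothing is a rigid property. For elliptical kernels it requires normal smoothing of a factor model. Within that class, a covariance-shaped kernel causes no asymptotic bias, and smoothing can lower the variance below the semiparametric bound.

Three questions remain open. For product kernels and for unequal kernels, we have only the necessary conditions of Theorem 1(a). We have not described all pairs preserved at one given bandwidth, a class that Proposition 1 shows to be larger. Finally, Theorem 3 says nothing when (5) fails, so a practical rule should assess this independence before using a large bandwidth.

## Appendix: Regularity Conditions

**Condition 1.** The densities $f$ and $g$ are distinct and positive on $\mathbb R^d$, and (1) holds.

**Condition 2.** The densities $f$ and $g$ are infinitely differentiable, they and all their derivatives are bounded, and $\phi$ is strictly increasing.

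**Condition 3.** Statement (5) holds, and $\mathbb E\exp(c\|Y-\mu\beta_0^\top Y\|^2)<\infty$ for some $c>0$. In group $j$, the density of the index is $\exp\{-(1+o(1))u^2/(2\sigma_j^2)\}$ as $|u|\to\infty$, for some $\sigma_j>0$.

## Supplementary Material

### S.1 A lemma on orders of contact

Put $t=h^2$. We regard $f_h$, $g_h$, $\theta_h$ and $r=f_h/g_h$ as functions of $(t,x)$. The operators $\nabla$ and $\Delta$ act on $x$, and a dot denotes $\partial_t$.

For a normal kernel these functions are smooth for $t>0$. Under Condition 2, and for a kernel with all moments, they are smooth up to $t=0$. This is because they are smooth even functions of $h$, and $h^{-1}\partial_h$ preserves that class.

Fix $t_0$. Call a smooth function $O_k$ if its $t$-derivatives of orders $0,\dots,k-1$ vanish at $t_0$ for all $x$. Multiplication by smooth functions and differentiation in $x$ preserve $O_k$, while $\partial_t$ maps $O_k$ to $O_{k-1}$. If $\rho F=O_k$ and $\rho(t_0,\cdot)\ne0$ on a dense set, then $F=O_k$, by Leibniz's rule and continuity.

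**Lemma 1.** *In either of the two smooth settings above, suppose that $\liminf_{t\to t_0}|t-t_0|^{-2k}\operatorname{Dev}(\sqrt t)=0$. Then there is a smooth unit vector $b(t)$, defined near $t_0$, such that*
$$
\nabla r=\rho\,b+O_{k+1},\qquad \rho=b^\top\nabla r .
$$

*Proof.* By Pinsker's inequality and the positivity of $\psi_h$, there are $t_i\to t_0$, unit vectors $b_i$ and $\vartheta_i\in\Theta$ such that, at $t=t_i$,
$$
\theta_h(x)-\vartheta_i(b_i^\top x)=o(|t_i-t_0|^k)\quad\text{in }L^2\text{ of every ball.}
$$
For $\chi\in C_c^\infty$ put $J_\chi(t)=\int\chi\nabla\theta_h=-\int\theta_h\nabla\chi$. The vector $\int\vartheta_i(b_i^\top x)\nabla\chi$ is parallel to $b_i$. Hence, for any two test functions,
$$
J_\chi(t_i)\wedge J_{\chi_0}(t_i)=o(|t_i-t_0|^k).
$$
By Taylor's theorem, the derivatives of $J_\chi\wedge J_{\chi_0}$ of order at most $k$ vanish at $t_0$.

The function $\theta_h$ is not constant at $t_0$, because $f\ne g$ and normal convolution is injective. So we can choose $\chi_0$ with $J_{\chi_0}(t_0)\neq0$, and set $b=J_{\chi_0}/\|J_{\chi_0}\|$. Since $\chi$ is arbitrary, $\nabla\theta_h\wedge b=O_{k+1}$. Finally, $\nabla r$ is a smooth multiple of $\nabla\theta_h$. ∎

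### S.2 Proof of Theorem 1

**Part (a).** Put $\epsilon=1/h$. Let $F_\epsilon$ and $G_\epsilon$ be the densities of $\epsilon X+Z_1$ and $\epsilon Y+Z_2$. Along the given sequence, $F_\epsilon=\phi_\epsilon(b_\epsilon^\top x)G_\epsilon$, with $\phi_\epsilon$ nondecreasing and $\|b_\epsilon\|=1$. We pass to subsequences freely, so that $b_\epsilon\to b$. Note that $\delta\ne0$, because $\beta_0^\top\delta=\operatorname{cov}\{\phi(\beta_0^\top Y),\beta_0^\top Y\}>0$.

We have $F_\epsilon-G_\epsilon\to K_1-K_2$ in $L^1$. Thus, for some $a\in[-\infty,\infty]$, $K_1-K_2$ is nonnegative on $\{b^\top x>a\}$ and nonpositive on $\{b^\top x<a\}$. One of these sets contains an open half-space bounded by $\{b^\top x=0\}$. As $K_1-K_2$ is even, it has constant sign. It integrates to zero, so $K_1=K_2=:K$.

Since $\|K(\cdot-z)-K\|_1\le\|z\|\,\|\nabla K\|_1$, dominated convergence gives
$$
(F_\epsilon-G_\epsilon)/\epsilon\to-\delta^\top\nabla K\quad\text{in }L^1 .
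$$
By Helly's theorem, $(\phi_\epsilon-1)/\epsilon$ converges to a nondecreasing $\sigma:\mathbb R\to[-\infty,\infty]$ at its continuity points. Taking almost everywhere limits, we find that $\sigma(b^\top x)$ is finite on $\{K>0\}$, and that there
$$
\delta^\top\nabla K=-\sigma(b^\top x)K .
$$
Also $\nabla K=0$ almost everywhere on $\{K=0\}$. So the equation holds almost everywhere in the slab where $\sigma(b^\top x)$ is finite, and $K=0$ outside that slab.

Solve the equation on almost every line parallel to $\delta$. If $b^\top\delta=0$, then $K$ is exponential on these lines, which is impossible for a density. Hence we may rescale $b$ so that $b^\top\delta=1$. The solution is then a function of $b^\top x$ times a function of $x-\delta b^\top x$. This proves the independence.

In particular, $b^\top Z$ is independent of $\eta^\top Z$ whenever $\eta^\top\delta=0$.

Suppose that $K$ is elliptical. Change coordinates so that its characteristic function is $\Psi(\|\omega\|^2)$. Normalize $b$ and $\eta$ to unit length and put $c=b^\top\eta$, so that $|c|<1$. Independence gives
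$$
\Psi(p^2+q^2+2cpq)=\Psi(p^2)\Psi(q^2)\quad\text{for all real }p,q.
$$
Taking $q=\pm p$ gives $\Psi\{x(1+c)\}=\Psi\{x(1-c)\}$ for $x\ge0$. If $c\ne0$, iteration yields $\Psi\equiv1$, which is impossible. So $c=0$, $\Psi$ is exponential, and $K$ is normal.

Suppose instead that $K$ is a product of non-normal densities. The Darmois–Skitovich theorem states that if two linear forms in independent variables are independent, then each variable that enters both is normal (Kagan, Linnik and Rao, 1973). Choose $i$ with $b_i\ne0$. Then $\eta_i=0$ whenever $\eta^\top\delta=0$, so $\delta$ is parallel to $e_i$.

**Part (b).** Choose coordinates $x=(u,w)$ in which $K$ is spherical with identity covariance and $\beta_0=e_1$. Let $3(1+\kappa)$ be the marginal fourth moment of $K$, so that $\kappa\neq0$. With $t_0=0$,
$$
f_h=f+\tfrac t2\Delta f+\tfrac{1+\kappa}8t^2\Delta^2f+O_3,
$$
and likewise for $g_h$. Write $r=\phi+tr_1+t^2r_2+O_3$. Comparing coefficients in $f_h=rg_h$ gives
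$$
r_1=\tfrac12\phi''+\phi'\partial_u\log g,\qquad r_2g=\tfrac{1+\kappa}8(\Delta^2f-\phi\Delta^2g)-\tfrac12r_1\Delta g. \tag{S1}
$$

Suppose the conclusion fails. Lemma 1 with $k=2$ gives vectors $c,c'$ with
$$
\nabla_wr=(tc+t^2c')\,\partial_ur+O_3 .
$$
Put $y=c^\top w$. For each $u$, it follows that:

- $r_1-\phi'y$ does not depend on $w$;
- $r_2-\phi'c'^\top w$ is a polynomial in $y$ of degree at most two.

Since $\phi'>0$ on a dense set, the first statement and (S1) give $\partial_u\log g=\ell(u)+y$ for a smooth function $\ell$. Consequently $\partial_u^jg/g$ is a monic polynomial in $y$ of degree $j$, and
$$
\partial_u\Delta_wg=(\ell+y)\Delta_wg+2c^\top\nabla_wg .
$$

Fix $u$ with $\phi'(u)>0$, and put $\alpha=\ell+\phi''/(2\phi')$. Below, $\Pi$ denotes polynomials of degree at most two, which may change from line to line. Using $\Delta^2=\partial_u^4+2\partial_u^2\Delta_w+\Delta_w^2$, we obtain
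$$
\begin{aligned}
\Delta^2f-\phi\Delta^2g&=4\phi'\big[(y+\alpha)\Delta_wg+2c^\top\nabla_wg+\{y^3+\Pi(y)\}g\big],\\
r_1\Delta g&=\phi'\big[(y+\alpha)\Delta_wg+\{y^3+\Pi(y)\}g\big].
\end{aligned}
$$
Substitute these in (S1), use the form of $r_2$, and divide by $\kappa\phi'/2$. The positive function $q=g(u,\cdot)$ then satisfies
$$
(y+\alpha)\Delta q+\frac{2(1+\kappa)}\kappa c^\top\nabla q+\Big\{y^3+\Pi(y)-\frac2\kappa c'^\top w\Big\}q=0. \tag{S2}
$$

We use a classical inequality for positive solutions. If $q>0$ solves $\Delta q+v^\top\nabla q+Pq=0$ on a ball and $\chi$ is a test function there, then multiplying by $\chi^2/q$ and integrating by parts gives
$$
\int P\chi^2=\int\Big\{2\chi(\nabla\log q)^\top(\nabla\chi-\tfrac12\chi v)-\chi^2\|\nabla\log q\|^2\Big\}\le\int\|\nabla\chi-\tfrac12\chi v\|^2. \tag{S3}
$$

Suppose $c\neq0$. Divide (S2) by $y+\alpha$ on the unit ball centered at $Rc$. As $R\to\infty$, we have $v\to0$ and $P\to\infty$ uniformly on this ball. This contradicts (S3) for translates of a fixed $\chi$.

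Hence $c=0$. So $g=p(u)q(w)$ for positive densities $p,q$, where $p$ is bounded and $p'/p=\ell$.

If $\alpha$ vanished wherever $\phi'>0$, then $p^2\phi'$ would be a positive constant. Then $\phi'$ would be bounded away from zero, contradicting $\phi>0$. So we may choose $u$ with $\alpha\ne0$, and (S2) becomes
$$
\Delta q+(a_0+a_1^\top w)q=0
$$
for constants $a_0,a_1$. By (S3), $a_1=0$. The Fourier transform then satisfies $(\|\omega\|^2-a_0)\hat q(\omega)=0$. Since $\hat q$ is continuous and $\hat q(0)=1$, this is impossible. ∎

### S.3 Proof of Theorem 2

After a linear change of coordinates, $S=I$. Clearly (a) implies (b) and (d).

**(c) implies (a) and (4).** Put $U=\beta_0^\top Y$ and $\nu=\mathbb E\varepsilon$. The components of the kernel noise in $M$ and in $M^\perp$ are independent. Given $U$, the $M$-component of the smoothed vector is normal, with mean $\mu U+\nu$ and covariance $\Sigma+tI$ on $M$. The $M^\perp$-component is independent of it and has the same law in both groups. Therefore, with $y=\beta_h^\top(x-\nu)$,
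$$
\frac{f_h(x)}{g_h(x)}=\frac{\mathbb E\{\phi(U)\exp(yU-U^2\mu^\top\beta_h/2)\}}{\mathbb E\exp(yU-U^2\mu^\top\beta_h/2)} .
$$
The derivative in $y$ is the covariance of $\phi(U)$ and $U$ under a tilted law. It is positive because $\phi$ is nondecreasing and not constant.

**(b) or (d) implies (c).** Let $t_0=h_0^2$ in case (b), and $t_0=0$ in case (d). Lemma 1 gives
$$
\nabla r=\rho b+O_{d+1}. \tag{S4}
$$
The function $\rho(t_0,\cdot)$ is nonzero on a dense set. This follows from real analyticity of $r(t_0,\cdot)$ if $t_0>0$, and from Condition 2 if $t_0=0$.

*Step 1: two identities for the Hessian.* Put
$$
L=\log g_h,\qquad A=\nabla^2L,\qquad \mathcal L=\partial_t-\tfrac12\Delta-(\nabla L)^\top\nabla .
$$
Both $f_h$ and $g_h$ solve the heat equation, so $\mathcal Lr=0$ and $\mathcal L\nabla L=0$. Differentiating these in $x$ gives
$$
\mathcal L\nabla r=A\nabla r,\qquad \mathcal LA=A^2 .
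$$
Apply $\mathcal L$ to (S4). We get $\rho Ab=(\mathcal L\rho)b+\rho\dot b+O_d$. Project onto $b^\perp$, use $b^\top\dot b=0$, and cancel $\rho$. With $a=b^\top Ab$,
$$
Ab=ab+\dot b+O_d. \tag{S5}
$$
Applying $\mathcal L$ once more gives
$$
A^2b+A\dot b=(\mathcal La)b+a\dot b+\ddot b+O_{d-1}.
$$
By (S5), $A^2b=a^2b+a\dot b+A\dot b+O_d$. Hence
$$
2A\dot b=\ddot b+(\mathcal La-a^2)b+O_{d-1}.
$$
Take the inner product with $b$. Since $b^\top A\dot b=\|\dot b\|^2+O_d$ and $b^\top\ddot b=-\|\dot b\|^2$, we find $\mathcal La-a^2=3\|\dot b\|^2+O_{d-1}$. Thus
$$
A\dot b=\tfrac12\ddot b+\tfrac32\|\dot b\|^2b+O_{d-1}. \tag{S6}
$$
The leading terms on the right do not depend on $x$.

*Step 2: propagation.* Suppose that $Av=z+O_j$, where $v$ and $z$ depend only on $t$. Applying $\mathcal L$ gives $A^2v+A\dot v=\dot z+O_{j-1}$, that is,
$$
A(z+\dot v)=\dot z+O_{j-1}.
$$
Define
$$
v_1=\dot b,\qquad z_1=\tfrac12\ddot b+\tfrac32\|\dot b\|^2b,\qquad v_{j+1}=z_j+\dot v_j,\qquad z_{j+1}=\dot z_j .
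$$
Starting from (S6), we get $Av_j=z_j+O_{d-j}$. In particular,
$$
A(t_0,x)v_j(t_0)=z_j(t_0)\quad\text{for all }x\text{ and }1\le j\le d-1. \tag{S7}
$$
By induction, each of $v_j-\frac{j+1}2b^{(j)}$ and $z_j-\frac12b^{(j+1)}$ is a linear combination of $b,\dots,b^{(j-1)}$, with coefficients smooth in $t$.

*Step 3: the structure at $t_0$.* Evaluate everything at $t_0$. Let $k$ be the least integer with
$$
b^{(k+1)}\in M:=\operatorname{span}(b,\dots,b^{(k)}).
$$
Then $k\le d-1$. The vectors $b,v_1,\dots,v_k$ form a basis of $M$, and $z_1,\dots,z_k\in M$. By (S5) and (S7), $A(x)M\subset M$ for every $x$. Since $A$ is symmetric, $L$ is the sum of a function on $M$ and a function on $M^\perp$.

Let $v\in M\cap b^\perp$. Expanding $v$ in the above basis shows that $A(x)v$ is a constant vector plus a scalar function times $b$. But $b^\top A(x)v=\dot b^\top v$ is constant by (S5). So $A(x)v$ is constant.

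Write points of $M$ as $ub+y$ with $y\perp b$. We have shown that $\nabla_yL$ is affine in $(u,y)$. The part of $L$ on $M$ therefore has the form
$$
L_0(u)-\tfrac12y^\top Qy+y^\top(uc+c_0).
$$
Integrability of $e^L$ forces $Q$ to be positive definite. Thus, given $u$, the vector $y$ is normal with mean $Q^{-1}(uc+c_0)$ and covariance $Q^{-1}$.

Put $\mu=b+Q^{-1}c$. The smoothed healthy vector is the sum of three independent terms: $\mu u$, a normal vector in $M$, and a vector in $M^\perp$. By (S4), $r$ depends only on $u$. So the smoothed diseased vector has the same representation, and only the law of $u$ differs.

*Step 4: removing the smoothing.* Divide the two characteristic functions by $\exp(-t_0\|\cdot\|^2/2)$. For $\omega\in M$ and $\omega'\in M^\perp$ this gives
$$
\hat g(\omega+\omega')=\chi_g(\mu^\top\omega)\exp\big(i\nu^\top\omega-\tfrac12\omega^\top\Gamma\omega\big)\chi(\omega'),
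$$
with $\Gamma$ symmetric and $\chi_g(0)=\chi(0)=1$. The same formula holds for $\hat f$, with only $\chi_g$ changed.

By the Riemann–Lebesgue lemma, $\Gamma$ is positive definite on $M_0=M\cap\mu^\perp$. Hence there is $\beta\in M$ with $\beta^\top\mu=1$ and $\beta^\top\Gamma\eta=0$ for all $\eta\in M_0$. For real $s$ and $\eta\in M_0$,
$$
\hat g(s\beta+\eta+\omega')=\hat g(s\beta)\,\hat g(\eta)\,\hat g(\omega'),
$$
and $\hat g$ is a normal characteristic function on $M_0$. Let $\zeta$ be the projection of $Y$ on $M^\perp$, and let $\varepsilon=Y-\zeta-\mu\beta^\top Y$. The display says that $\beta^\top Y$, $\varepsilon$ and $\zeta$ are independent, with $\varepsilon$ normal. This is (3) with $\beta$ in place of $\beta_0$.

The same holds for $X$, with the same law of $(\varepsilon,\zeta)$. So $f/g$ is almost everywhere a function of $\beta^\top x$. It is also a nonconstant function of $\beta_0^\top x$, so $\beta$ is parallel to $\beta_0$ by Fubini's theorem. Rescaling $\mu$ gives (c). ∎

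### S.4 Proof of Proposition 1

Let $Q$ be positive definite, and let $\omega$ be a vector not parallel to $e_1$. Take
$$
g(x)\propto e^{-x^\top Qx/2}\{1+\tfrac12\cos(\omega^\top x)\},\qquad f(x)\propto e^{x_1}g(x).
$$
Conditions 1 and 2 hold. Put
$$
B_t=(I+tQ)^{-1},\qquad \omega_t=B_t\omega,\qquad a_t=\tfrac12e^{-t\omega^\top\omega_t/2},\qquad \alpha_t=t\,e_1^\top B_t\omega .
$$
Completing squares shows that $g_h$ is proportional to the $N(0,Q^{-1}+tI)$ density times $1+a_t\cos(\omega_t^\top x)$. It also shows that $f_h(x)\propto e^{x_1}g_h(x+te_1)$. Thus
$$
\log r=\text{const}+(B_te_1)^\top x+\log\frac{1+a_t\cos(\omega_t^\top x+\alpha_t)}{1+a_t\cos(\omega_t^\top x)} .
$$
If $\alpha_t\in2\pi\mathbb Z$, the model is preserved. Otherwise the last term is periodic and not constant. Since $B_te_1$ and $\omega_t$ are linearly independent, the direction of $\nabla r$ then varies and the model is not preserved. By Theorem 2, one such $t$ excludes factor structure.

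For (a), take $Q$ tridiagonal with nonzero entries next to the diagonal, and $\omega=e_d$. Then
$$
|\alpha_t|=t^d\prod_i|Q_{i,i+1}|\big/\det(I+tQ).
$$
So $\log r$ is uniformly within $O(t^d)$ of an affine function. The divergence $\operatorname{kl}$ is at most one eighth of the squared difference of the logits. Hence $\operatorname{Dev}=O(t^{2d})$.

For (b), take $Q=I$ and $\omega=2\pi ke_1+e_2$, so that $\alpha_t=2\pi kt/(1+t)$. Let $k$ be a common denominator of the prescribed values of $t/(1+t)$. ∎

### S.5 Proof of Theorem 3

Let $p_j$ be the density of $T$ on the event $\{D=j\}$. For a pair of functions $q=(q_0,q_1)$ on $\mathbb R$, write $q_+=q_0+q_1$. Then $\pi_j=p_j/p_+$, and $\pi_1'>0$ by Theorem 2. Call $q$ a probability pair if it is nonnegative with total mass one. For such pairs define
$$
\Phi(q)=\sup_{\theta\in\Theta}\int\{q_1\log\theta+q_0\log(1-\theta)\}.
$$
Then $l^*(\beta)$ is $\Phi$ evaluated at the projections of $(1-\lambda)\tilde g_m$ and $\lambda\tilde f_n$ along $\beta$.

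*Step 1: consistency.* Truncating $\theta$ to $[\epsilon,1-\epsilon]$ lowers the integral by at most $-\log(1-\epsilon)$. Hence
$$
|\Phi(q)-\Phi(\tilde q)|\le\log(1/\epsilon)\,\|q-\tilde q\|_1-\log(1-\epsilon).
$$
The law of large numbers, Scheffé's lemma and $\hat C\to I$ give $\tilde f_n\to f_h$ and $\tilde g_m\to g_h$ in $L^1$, in probability. Projection contracts $L^1$ distances. So $l^*$ converges uniformly on the sphere to a continuous limit $l_\infty$.

By Pinsker's inequality,
$$
l_\infty(e_1)-l_\infty(\beta)\ge2\inf_{\theta\in\Theta}\int\{\pi_1(x_1)-\theta(\beta^\top x)\}^2\psi_h(x)\,dx .
$$
The infimum is attained, by Helly's theorem. It is positive for $\beta\ne e_1$, since $\psi_h>0$ and $\pi_1$ is strictly increasing. Hence $\hat\gamma=o_p(1)$.

*Step 2: expansion of $\Phi$.* Let $\mathbb H$ be the Hilbert space of pairs with norm $\|q\|^2=\sum_j\int q_j^2/p_j$. The linear functional $\Lambda(q)=\sum_j\int q_j\log\pi_j$ is bounded on $\mathbb H$, because $x\log^2x\le1$ on $[0,1]$. Put $R=\Phi-\Lambda$. We claim that for probability pairs
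$$
0\le R(q)\le\|q-p\|^2, \tag{S8}
$$
and that if probability pairs $q_N$ satisfy $\sqrt N(q_N-p)\to z$ in $\mathbb H$, then
$$
NR(q_N)\to\mathcal Q(z):=\frac12\Big(\|z\|^2-\int\frac{z_+^2}{p_+}\Big)=\frac12\int\Big(\frac{z_1}{\pi_1}-\frac{z_0}{\pi_0}\Big)^2\frac{\pi_0\pi_1}{p_+}. \tag{S9}
$$
The use of $\chi^2$ bounds for smoothed empirical measures follows Goldfeld et al. (2020). The new point here is the monotonicity constraint.

Taking $\theta=\pi_1$ gives $R\ge0$. Let $H(x)=(1+x)\log(1+x)-x$, so that $0\le H(x)\le x^2$ and $H(x)\sim x^2/2$ at zero. Dropping the monotonicity constraint gives
$$
R(q)\le\sum_j\int p_jH(q_j/p_j-1)-\int p_+H(q_+/p_+-1).
$$
This proves (S8). By dominated convergence along subsequences, it also gives $\limsup NR(q_N)\le\mathcal Q(z)$.

For the reverse inequality, take $\theta=\pi_1+\chi/\sqrt N$ with $\chi\in C_c^\infty$. Since $\pi_1'>0$, this belongs to $\Theta$ for large $N$. Expanding the logarithms gives
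$$
\liminf NR(q_N)\ge\int\chi\Big(\frac{z_1}{\pi_1}-\frac{z_0}{\pi_0}\Big)-\frac12\int\frac{\chi^2p_+}{\pi_0\pi_1}.
$$
The supremum of the right side over $\chi$ is $\mathcal Q(z)$. This proves (S9).

*Step 3: expansion of the projected densities.* Let $k(\gamma,s)$ be the random pair whose $D$th component is the $N(U+\gamma^\top W,s)$ density and whose other component is zero. With $\mathbb P_N$ the pooled sample average, $l^*(1,\gamma)=\Phi\{q(\gamma)\}$, where
$$
q(\gamma)=\mathbb P_Nk\{\gamma,\hat s(\gamma)\},\qquad \hat s(\gamma)=t\big(\hat C_{uu}+2\gamma^\top\hat C_{wu}+\gamma^\top\hat C_{ww}\gamma\big).
$$

We first bound the derivatives of $k$ in $\mathbb H$. For group $j$, choose $\tau<\sigma_j^2+t$ and $s'>t$ with $2\tau-s'>2\sigma_j^2$. Restrict the convolution defining $p_j(y)$ to a unit interval at $y\sigma_j^2/(\sigma_j^2+t)$. Condition 3 then gives $p_j(y)\ge c\,e^{-y^2/(2\tau)}$.

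Put $x=U+\gamma^\top W$. For $s$ near $t$, the derivatives of $k$ of order at most three are bounded by a multiple of $(1+\|W\|)^3e^{-(y-x)^2/(2s')}$. Their squared norms are therefore bounded by a multiple of
$$
(1+\|W\|)^6\exp\{x^2/(2\tau-s')\}.
$$
By Condition 3, the supremum of this quantity over small $\gamma$ has finite mean. So Taylor's formula, the law of large numbers and the central limit theorem apply in $\mathbb H$ near $(0,t)$.

Recall that $W$ is standardized and independent of $(D,U)$. At $(0,t)$,
$$
\mathbb Ek=p,\qquad \mathbb E\partial_\gamma k=\mathbb E\partial_s\partial_\gamma k=0,\qquad \mathbb E\partial_sk=p''/2,\qquad \mathbb E\partial_\gamma^2k=p''I .
$$
Also $\hat C-I=O_p(N^{-1/2})$ and $\hat C_{wu}=\mathbb P_NWU_c+o_p(N^{-1/2})$. It follows that $\sqrt N\{q(0)-p\}$ is tight in $\mathbb H$. It also follows that, for any $\gamma=o_p(1)$,
$$
q(\gamma)-q(0)=\gamma^\top G_N+\tfrac12(1+t)\|\gamma\|^2p''+o_p(\|\gamma\|^2), \tag{S10}
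$$
where
$$
G_N=\mathbb P_N\{\partial_\gamma k(0,t)+tWU_c\,p''\}+o_p(N^{-1/2})=O_p(N^{-1/2}).
$$

Each $p_j$ has finite Fisher information, being a normal convolution. Integration by parts gives $\Lambda\{\partial_\gamma k(0,t)\}=W\bar\xi$. Since $\sum_jp_j(\log\pi_j)'=0$, it also gives
$$
\Lambda(p'')=-\sum_j\int p_j'(\log\pi_j)'=-\mathcal I<0 .
$$
Put $S_N=\mathbb P_NW(\bar\xi-t\mathcal IU_c)$. Applying $\Lambda$ to (S10) yields
$$
\Lambda\{q(\gamma)-q(0)\}=\gamma^\top S_N-\tfrac12(1+t)\mathcal I\|\gamma\|^2+o_p(\|\gamma\|^2+N^{-1}). \tag{S11}
$$

*Step 4: conclusion.* By (S8) and (S10),
$$
R\{q(\hat\gamma)\}-R\{q(0)\}\le O_p(N^{-1})+o_p(\|\hat\gamma\|^2).
$$
Together with (S11) and $l^*(1,\hat\gamma)\ge l^*(1,0)$, this gives $\hat\gamma=O_p(N^{-1/2})$.

For any $\gamma=O_p(N^{-1/2})$, (S10) shows that $\sqrt N\|q(\gamma)-q(0)\|=o_p(1)$. By tightness, (S9) and the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1),
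$$
R\{q(\gamma)\}-R\{q(0)\}=o_p(N^{-1}).
$$
Thus $l^*(1,\gamma)-l^*(1,0)$ also has the expansion (S11). Comparing its values at $\hat\gamma$ and at the maximizer of the quadratic gives
$$
\hat\gamma=\frac{S_N}{(1+t)\mathcal I}+o_p(N^{-1/2}).
$$
The summands of $S_N$ have mean zero in each group. The central limit theorem completes the proof. ∎

### S.6 Proof of Theorem 4

After a translation, $T=\sqrt{s_0}\,D+U_c+hZ$, where $U_c$ and $Z$ are standard normal and independent of each other and of $D$. With $s=s_0/(1+t)$,
$$
\xi=\frac{\sqrt{s_0}}{1+t}\{D-\pi_1(T)\},\qquad \mathcal I=\frac{s_0\operatorname{mmse}(s)}{(1+t)^2},\qquad \mathbb E\,\partial_T\xi=-\mathcal I .
$$
Gaussian integration by parts gives $\mathbb E(\xi U_c)=-\mathcal I$ and $\mathbb E(\xi Z)=-h\mathcal I$. Since $\bar\xi$ is independent of $Z$, the Cauchy–Schwarz inequality gives $\mathbb E(\xi-\bar\xi)^2\ge t\mathcal I^2$. Therefore $\mathbb E\bar\xi^2\le\mathcal I-t\mathcal I^2$.

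Put $F=\bar\xi-t\mathcal IU_c$. Then
$$
\mathbb EF^2=\mathbb E\bar\xi^2+2t\mathcal I^2+t^2\mathcal I^2\le\mathcal I+t(1+t)\mathcal I^2 .
$$
Dividing by $(1+t)^2\mathcal I^2$ gives
$$
V(h)\le\frac1{s_0\operatorname{mmse}(s)}+\frac t{1+t}=\bar V(h).
$$

For the lower bound, note that
$$
\mathbb E(FU_c)=-(1+t)\mathcal I,\qquad \mathbb E\{F(D-\lambda)\}=(1+t)\mathcal I/\sqrt{s_0}.
$$
The variables $U_c$ and $D-\lambda$ are orthogonal, with variances $1$ and $\lambda(1-\lambda)$. Bessel's inequality gives $V(h)\ge V_{\rm F}$.

Finally, Guo et al. (2011) proved that
$$
\operatorname{mmse}'(s)=-\mathbb E\big[\{\operatorname{var}(D\mid\sqrt sD+Z)\}^2\big].
$$
For $s>0$ the conditional variance is not constant, so Jensen's inequality gives $\operatorname{mmse}'(s)<-\operatorname{mmse}(s)^2$. Hence $1/\operatorname{mmse}(s)-s$ is strictly increasing in $s$, and $\bar V$ is strictly decreasing in $h$. Its limits correspond to $s=s_0$ and $s=0$. They equal $V_{\rm L}$ and $V_{\rm F}$, because $\operatorname{mmse}(0)=\lambda(1-\lambda)$. ∎
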